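# Randomized Additive Approximation Schemes for Pessimistic Bilevel Tariff Optimization in Demand Response Management

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies an electricity retailer who sets one price per period, subject to price bounds and a cap on the average price. The consumers answer with those optimal schedules that are worst for the retailer. The problem is NP-hard, and the exact method of Kis, Kovács and Mészáros solves it by mixed-integer programming. The main result is a randomized approximation scheme for their model, with arbitrarily many consumers and periods. For every fixed $\varepsilon>0$, it runs in expected polynomial time and returns a feasible tariff whose pessimistic profit is, in expectation, within $\varepsilon RM$ of the supremum. Here $R$ is the largest admissible absolute margin, and $M$ is the energy the consumers would draw at rated power throughout their time windows. Utilities, price bounds and window lengths are unrestricted. The error becomes relative if each mandatory load fills a fixed share of its window and a fixed relative markup is admissible. A second scheme covers lossy batteries, first-order thermal loads and slightly suboptimal responses. Its error scale also includes the utilities, and its tariff is feasible whenever the wholesale prices form a feasible tariff. Unless NP = RP, the running time cannot be polynomial in $1/\varepsilon$, and $M$ cannot be replaced by the total demand.

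**Keywords:** demand response; bilevel optimization; pessimistic variant; approximation scheme; energy storage

## 1. Introduction

In bilevel models of demand response, a retailer (the leader) announces a tariff, and each consumer (a follower) then solves its own scheduling problem. Kis, Kovács and Mészáros [1] observed that optimal tariffs tend to leave consumers indifferent among schedules of very different profitability, so the retailer should plan for the worst of them. They reduced this pessimistic variant to a mixed-integer linear program (MILP), which became difficult at about twenty consumer groups. They asked for faster algorithms, for extensions to batteries and to heating and cooling, and for tariffs that withstand suboptimal responses.

Behind these requests lies a basic question: can a provably near-optimal tariff be found in polynomial time? At first sight it cannot, since the model contains unit-demand pricing, which is APX-hard [2]. However, the hard instances rely on consumers who can draw power only in two isolated periods, possibly far apart. An electric vehicle or a heat pump is connected for an interval of time and runs during a sizable part of it. This paper shows that approximation schemes exist for loads of the latter kind.

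**Main results.** Let $n$ be the input length, and let $R$ and $M$ be as in the abstract.

- For every instance of the model of [1], a feasible tariff with expected pessimistic profit within $\varepsilon RM$ of the supremum can be found in expected time $n^{\mathrm{poly}(1/\varepsilon)}$ (Theorem 2). This includes instances whose pessimistic and optimistic values differ.
- For consumers with one storage state, an analogous additive guarantee holds even against slightly suboptimal responses (Theorem 3). The error scale then includes the utilities. If the wholesale prices are not a feasible tariff, the price constraints may be violated by $\varepsilon R$.
- Exact optimization is NP-hard already for one consumer. Unless NP = RP, neither a fully polynomial scheme nor an error proportional to total demand is possible (Propositions 1 and 2).

The proof of Theorem 2 has two parts. First, a constant number of candidate prices per period can be computed in advance, although no fixed price grid works. Second, a linear program chooses among the candidates for windows of all lengths simultaneously. The exponents are large, so the results concern complexity and are not offered as a replacement for the MILP on small instances.

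**Structure of the paper.** Section 2 reviews related work, and Sections 3 and 4 give definitions and tools. Section 5 solves an auxiliary problem. It is applied to the model of [1] in Section 6 and to storage in Section 7. Section 8 contains the lower bounds, and Section 9 concludes.

## 2. Literature Review

Kovács [3] proved that the tariff problem is NP-hard with multiple consumers. The problem and its extensions are usually solved by single-level reformulations or heuristics [4–6], without a polynomial-time guarantee of quality. The reduction in [1] perturbs prices in the order of the retailer's margins. Section 6 builds on that order.

Guruswami et al. [2] gave a logarithmic approximation for unit-demand pricing and proved its APX-hardness. Their reduction is reused in Section 8. Logarithmic guarantees are also known for Stackelberg network pricing [7], and APX-hardness persists under quadratic regularization of the followers [8]. Approximation schemes exist for a fixed number of items [9] and for the highway problem [10], in which each customer buys an entire interval or nothing. The latter is closest in structure to the present problem. Here, however, a consumer chooses periods inside its interval according to arbitrary utilities, and the prices are constrained. No approximation scheme with unboundedly many consumers and periods seems to have been known for either variant of the model of [1].

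Several techniques are borrowed. Section 5 combines exhaustive sampling for dense problems [11], a randomly shifted dissection [12], and a linear program over root-to-leaf assignments, as in [13]. The discount used in Section 7 is a device usually attributed to Nisan; see [14]. The new ingredients are the candidate prices of Lemma 4, the conditional penalties in program (4), and the decomposition of storage in Lemma 7.

## 3. Problem Definition

There are $T\ge2$ periods with wholesale prices $c_t$. A tariff $q$ is *feasible* if

$$q^l_t\le q_t\le q^u_t\quad(t=1,\dots,T),\qquad \frac1T\sum_t q_t\le Q. \tag{1}$$

Given $q$, consumer $i\in\{1,\dots,m\}$ solves

$$\max\Big\{\sum_t(u_{it}-q_t)x_{it}\ :\ D^l_i\le\sum_t x_{it}\le D^u_i,\quad x^l_{it}\le x_{it}\le x^u_{it}\Big\}. \tag{2}$$

All data are rational, $x^l_{it}\ge0$, and (1) and (2) are feasible. Without loss of generality, $\sum_t x^l_{it}\le D^l_i\le D^u_i\le\sum_t x^u_{it}$.

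The retailer earns $\Pi(q,x)=\sum_{i,t}(q_t-c_t)x_{it}$. Let $F_p(q)$ and $F_o(q)$ be the minimum and the maximum of $\Pi(q,x)$ over the optimal responses $x$. Their suprema over feasible tariffs are the *pessimistic value* $S_p$ and the *optimistic value* $S_o$.

The *window* $W_i$ is the shortest interval of periods containing every $t$ with $x^u_{it}>0$. The *rated power* is $P_i=\max_t x^u_{it}$. Define

$$R=\max_t\max\{|q^l_t-c_t|,\,|q^u_t-c_t|\},\qquad \omega_t=\sum_{i:\,t\in W_i}P_i,\qquad M=\sum_iP_i|W_i|=\sum_t\omega_t .$$

Consumers with $P_i=0$ are discarded, and the case $R=0$ is trivial. Throughout, $1/\varepsilon$ is an integer, at least 2.

**Example 1** (No fixed price grid suffices). Two consumers each need exactly one unit, and $Q=2$. Table 1 gives the other data, where $1\le a<b\le1.1$. A dash means $x^u_{it}=0$; elsewhere $0\le x_{it}\le1$. Thus $R=1$ and $M=4$. The pessimistic profit is at most $0.2$ for $q_2\le a$, exceeds $1$ for $a<q_2<b$, and is $0$ for $q_2\ge b$. The profitable interval can be arbitrarily short.

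**Table 1.** Data for Example 1.

| $t$ | 1 | 2 | 3 |
|---|---|---|---|
| $c_t$ | 0 | 1 | 2 |
| $[q^l_t,q^u_t]$ | $[1,1]$ | $[0,2]$ | $[1,1]$ |
| $u_{1t}$ | 1 | $a$ | – |
| $u_{2t}$ | – | $b$ | 1 |

## 4. Preliminaries

### 4.1. The Pessimistic Response

For $t\in W_i$, put $z_{it}=x_{it}-x^l_{it}$ and $d_{it}=x^u_{it}-x^l_{it}$. Add an artificial period $0$ with

$$z_{i0}=D^u_i-\sum_tx_{it},\qquad d_{i0}=D^u_i-D^l_i,\qquad u_{i0}=q_0=c_0=x^l_{i0}=0.$$

The constraints of (2) become $0\le z_{it}\le d_{it}$ and $\sum_{t\in W_i\cup\{0\}}z_{it}=D_i$, where $D_i=D^u_i-\sum_tx^l_{it}$.

The *key* of period $t$ at price $p$ is

$$\kappa_{it}(p)=(u_{it}-p,\ c_t-p,\ t).$$

Keys are ordered lexicographically. They decrease strictly in $p$, and different periods have different keys. The *greedy response* fills the periods in decreasing order of key until $D_i$ is reached. It maximizes the consumer's objective and, subject to that, minimizes the retailer's profit (cf. [1], Propositions 4 and 5). Hence it attains $F_p(q)$.

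**Lemma 1.** *Let $R=1$. One can compute in polynomial time a rational $\tau>0$, of which $\varepsilon$ and all price bounds are integer multiples, such that some feasible $q^\star\in\tau\mathbb Z^T$ has $F_p(q^\star)\ge S_p-\varepsilon M$.*

*Proof.* Let $\nu$ be a common denominator of $\varepsilon$, $QT$, the utilities and the price bounds. Put $\tau=1/(\nu(T^2+1))$. Given a feasible $q$, consider the fractional parts of the numbers $\nu q_t$. Replace the $j$-th smallest distinct positive one by $j/(T^2+1)$.

The price bounds are preserved. If any fractional part is positive, the integer parts sum to at most $\nu QT-1$ and the new fractional parts sum to less than $1$. Thus the average cap is preserved too.

The signs of all $u_{it}-q_t$, and of their pairwise differences, do not change. Hence neither does the set of optimal responses. Each price moves by at most $\varepsilon$, so $F_p$ changes by at most $\varepsilon M$. Take for $q^\star$ the best of the finitely many feasible points of $\tau\mathbb Z^T$. □

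### 4.2. Three Standard Tools

**(T1)** Take finitely many weighted points of a totally ordered set, with total weight $w$, and let $\beta>0$. At most $w/\beta$ of them can be selected so that every interval avoiding the selection has weight at most $\beta$. To do so, merge equal points, scan upward, and select a point whenever the weight accumulated since the last selection exceeds $\beta$. The result is called a *$\beta$-separator*.

**(T2)** Let each of $Z^1,\dots,Z^N$ be a sum of independent centered variables, the $j$-th of which ranges in an interval of length $r_j$. Then
$$\mathbb E\max_a|Z^a|\le\Big(\tfrac12\ln(2N)\sum_jr_j^2\Big)^{1/2}.$$

**(T3)** If a function of independent variables changes by at most $r_j$ when the $j$-th variable changes, then its variance is at most $\sum_jr_j^2$.

The last two statements follow from Hoeffding's lemma and the Efron–Stein inequality; see [15], Chapters 2 and 3.

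## 5. An Auxiliary Problem with Finitely Many Prices

In this section, each $q_t$ belongs to a given *menu* $G_t$ of at most $L$ rational prices, and $\sum_t\min G_t\le QT$.

**Definition 1.** A *term* with interval $W$ and weight $P>0$ is a function $f(q)=\max_a\min_b\psi^{ab}(q)$ whose *components* $\psi=\psi^{ab}$ have the form

$$\psi(q)=\text{constant}+\sum_{t\in W}\psi_t(q_t),\qquad 0\le\psi_t\le P.$$

The components are given by tables. It suffices that each $\psi_t$ varies by at most $P$, since the constant can be adjusted.

Let $\Phi$ be a sum of terms, each with at most $N$ components. The auxiliary problem is

$$\max\Big\{\Phi(q):\ q_t\in G_t,\ \sum_tq_t\le QT\Big\}. \tag{3}$$

Let $M_\Phi$ be the sum of $P|W|$ over the terms. For a set $J$ of periods, let $\omega(J)$ be the sum of $P|W\cap J|$. Changing the prices in $J$ changes $\Phi$ by at most $\omega(J)$.

### 5.1. Blocks, Samples and Bags

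Put $s=\varepsilon^{-2}\lceil\ln 2N\rceil$. Let $h$ and $H$ be the least integers with $2^h\ge2s/\varepsilon$ and $2^{H-1}\ge T$. Embed the horizon in a line of $2^H$ periods, with an offset chosen uniformly from $\{0,\dots,2^{H-1}-1\}$. The added periods have the single price $0$.

Repeated halving of the line gives a binary tree of *blocks*. Each block receives a *sample* of $s$ of its periods, drawn independently and uniformly with replacement.

The *bag* $B_J$ of a block $J$ is the union of its parent's bag, if any, and the samples of all blocks $J'\subseteq J$ with $|J'|\ge2^{-h}|J|$. Thus $J$ adds fewer than $2^{h+1}s$ periods to the bag, all lying in $J$. Also $t\in B_{\{t\}}$.

Consider a term with $|W|=\ell$. Let $\beta$ be the largest power of two not exceeding $\max\{1,\ell/s\}$. The *cells* of the term are the blocks of length $\beta$ that meet $W$. Their total length is at most $3\ell$. The term is *cut* if no block of length at most $2^h\beta$ contains $W$. Since $\ell<2s\beta$, this has probability at most $\ell/(2^h\beta)\le\varepsilon$.

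Set $\psi_t=0$ outside $W$. For a cell $J$ with sample $t_1,\dots,t_s$, define

$$\psi_J(q)=\sum_{t\in J}\psi_t(q_t),\qquad \hat\psi_J(q)=\frac{|J|}{s}\sum_{r=1}^s\psi_{t_r}(q_{t_r}).$$

Let $\hat f$ be obtained from $f$ by replacing every $\psi_J$ with $\hat\psi_J$. If $f$ is not cut, then $\hat f$ depends only on the prices in a single bag.

### 5.2. The Linear Program

For every block $J$, the program has a probability distribution $\mu_J$ on the assignments of menu prices to $B_J$. The distribution of a child must have the distribution of its parent as a marginal.

Such a family defines a random tariff $q$. Draw the root bag from its distribution. Then, going down the tree, draw the new prices of each child $J$ from $\mu_J$ conditioned on the parent's bag, independently for different children. A period enters the bags at exactly one block, on the path to its own leaf. Hence $q$ is well defined, and its restriction to $B_J$ has law $\mu_J$.

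Write $\bar\psi_J=\mathbb E[\psi_J(q)\mid q_{B_J}]$. The program is

$$\max\ \sum_{f\text{ not cut}}\Big(\mathbb E\hat f(q)-\sum_{J\text{ cell of }f}\mathbb E\max_{\psi}\big|\bar\psi_J-\hat\psi_J(q)\big|\Big)\quad\text{subject to}\quad\sum_t\mathbb E\,q_t\le QT, \tag{4}$$

where $\psi$ ranges over the components of $f$.

The quantities $\mathbb E\hat f$ and $\mathbb Eq_t$ are linear in $\mu$. Since $B_J\subseteq B_{\{t\}}$ for $t\in J$, the penalty of a cell equals

$$\sum_y\max_\psi\Big|\sum_{t\in J}\ \sum_{y'\text{ extending }y}\mu_{\{t\}}(y')\,\psi_t(y'_t)-\mu_J(y)\,\hat\psi_J(y)\Big|,$$

where $y$ and $y'$ are assignments to $B_J$ and $B_{\{t\}}$. With one extra variable for each maximum, (4) is therefore a linear program.

**Lemma 2.** *If a feasible solution of (4) has value $Z$, then its random tariff satisfies $\mathbb E\sum_{f\text{ not cut}}f(q)\ge Z-2\varepsilon M_\Phi$.*

*Proof.* A maximum of minima is 1-Lipschitz in the maximum norm. Hence

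$$f(q)\ge\hat f(q)-\sum_J\max_\psi|\bar\psi_J-\hat\psi_J|-\max_\psi\Big|\sum_J(\psi_J-\bar\psi_J)\Big|.$$

If $\beta=1$, the last expression vanishes, because each cell lies in its own bag.

Otherwise $\beta\le\ell/s$. Condition on the bags of all blocks of length $\beta$. The prices in different cells are then independent. Moreover, $\psi_J\in[0,P\beta]$ has conditional mean $\bar\psi_J$, since the sampling below $J$ depends only on $q_{B_J}$. By (T2), the last expression has expectation at most

$$\big(\tfrac12\ln(2N)\cdot3\ell\beta P^2\big)^{1/2}\le2\varepsilon P\ell.$$

Summing over the terms proves the lemma. □

### 5.3. The Algorithm

Program (4) enforces the average cap only in expectation. To enforce it surely, call a block *heavy* if $\omega(J)>\varepsilon^3M_\Phi$, and *light* otherwise. The root is heavy, and each level has at most $\varepsilon^{-3}$ heavy blocks.

**Algorithm 1.** MENU SELECTION

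1. Draw the offset and the samples.
2. For every assignment of menu prices to the union of the heavy bags, solve (4) with these prices fixed. If the program is feasible, perform Step 3.
3. Draw a tariff $q$ from the optimal solution. Independently for each maximal light block, with probability $\varepsilon$, reset all its prices to the lowest menu prices. Call the result $q'$. Repeat this trial until $\sum_tq'_t\le QT$, and record $q'$.
4. Output the recorded tariff with the largest value of $\Phi$.

**Lemma 3.** *A trial in Step 3 succeeds with probability at least $\varepsilon$, and $\mathbb E[\Phi(q')\mid\text{success}]\ge\mathbb E\Phi(q)-2\varepsilon M_\Phi$.*

*Proof.* A period outside the light blocks is a heavy leaf, so its price is fixed. Let $X\ge0$ be the total excess of the other prices over their lowest menu prices. The cap reads $X\le b$ for a constant $b$.

Before the reset, $\mathbb EX\le b$. After it, $\mathbb EX\le(1-\varepsilon)b$. If $b>0$, Markov's inequality gives success with probability at least $\varepsilon$. If $b=0$, success is certain.

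The reset costs at most $\varepsilon M_\Phi$ in expectation. The maximal light blocks are independent, since their parents' bags are fixed. By (T3), summing over these blocks,

$$\operatorname{Var}\Phi(q')\le\sum_J\omega(J)^2\le\varepsilon^3M_\Phi^2.$$

By Cauchy–Schwarz, conditioning on an event of probability at least $\varepsilon$ changes the mean by at most $(\varepsilon^3M_\Phi^2/\varepsilon)^{1/2}=\varepsilon M_\Phi$. □

**Theorem 1.** *Algorithm 1 returns a feasible solution of (3) whose expected value is within $11\varepsilon M_\Phi$ of the optimum. Its expected running time is polynomial in the input length and in $T^{\mathrm{poly}(1/\varepsilon,\log N,\log L)}$.*

*Proof.* Fix an optimal $q^\star$. One assignment in Step 2 agrees with $q^\star$. For that assignment, the point masses at $q^\star$ are feasible in (4), with value at least

$$\sum_{f\text{ not cut}}\Big(f(q^\star)-2\sum_J\max_\psi|\psi_J(q^\star)-\hat\psi_J(q^\star)|\Big).$$

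By (T2), each maximum has expectation at most $\varepsilon P|J|$ over the samples. The expected total deduction is therefore at most $6\varepsilon M_\Phi$.

A cut term loses at most $P|W|$ under any tariff, which adds $\varepsilon M_\Phi$ in expectation. Lemmas 2 and 3 add $4\varepsilon M_\Phi$.

Each bag, and also the union of the heavy bags, has at most $(H+1)\varepsilon^{-3}2^{h+1}s=O(s^2\varepsilon^{-4}\log T)$ periods. The number of assignments to such a set is $T^{\mathrm{poly}(1/\varepsilon,\log N,\log L)}$. This bounds the number of programs and, up to a polynomial factor, their size. Step 3 needs at most $1/\varepsilon$ trials in expectation. □

## 6. The General Case with Multiple Consumers

This section returns to (1)–(2). In the construction and the proofs, money is scaled so that $R=1$.

### 6.1. A Constant Number of Candidate Prices

Rounding a tariff can reverse preferences, but a reversal is harmful only if it moves load to a lower margin. The periods will therefore be divided into $O(1/\varepsilon)$ classes by margin. Each class is rounded on a menu fine enough to respect the classes above it.

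Take $\tau$ from Lemma 1. Put $\Gamma_t=[q^l_t,q^u_t]\cap\tau\mathbb Z$ and $K=2/\varepsilon+1$. For a key $\lambda$, or for $\lambda=\infty$, let $p_{it}(\lambda)$ be the least $p\in\Gamma_t$ with $\kappa_{it}(p)<\lambda$, if one exists. It is found by binary search.

Start from

$$G_{t1}=(q^l_t+\varepsilon\mathbb Z)\cap\Gamma_t,\qquad \Lambda_{i0}=\{(0,0,0),\infty\}.$$

For $k=1,2,\dots$, alternate the following two steps.

- Give weight $1$ to each key $\kappa_{it}(p)$ with $t\in W_i$ and $p\in G_{tk}$. Add an $\varepsilon|W_i|$-separator of these keys to $\Lambda_{i,k-1}$, obtaining $\Lambda_{ik}$.
- Give weight $P_i$ to each existing price $p_{it}(\lambda)$ with $t\in W_i$ and $\lambda\in\Lambda_{ik}$. Add an $\varepsilon\omega_t$-separator of these prices to $G_{tk}$, obtaining $G_{t,k+1}$. If $\omega_t=0$, nothing is added.

Set $G_t=G_{tK}$ and $\Lambda_i=\Lambda_{iK}$. By (T1), each step multiplies the largest set size by at most $1+1/\varepsilon$. All these sets therefore have size $(1/\varepsilon)^{O(1/\varepsilon)}$, independently of $m$ and $T$.

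**Lemma 4.** *Some feasible $q\in\prod_tG_t$ satisfies $F_p(q)\ge S_p-7\varepsilon M$.*

*Proof.* Take $q^\star$ from Lemma 1. The *class* of $t\in\{0,\dots,T\}$ is the index $k(t)\in\{1,\dots,K\}$ with

$$1-k(t)\varepsilon<q^\star_t-c_t\le1-(k(t)-1)\varepsilon .$$

Let $A_k=\{t:k(t)\le k\}$. For $t\ge1$, let $q_t$ be the largest element of $G_{t,k(t)}$ not exceeding $q^\star_t$. Then $q$ is feasible and $q^\star_t-\varepsilon\le q_t\le q^\star_t$.

Let $z^\star$ and $z$ be the greedy responses to $q^\star$ and $q$. Write $z_i(A)$ for the sum of $z_{it}$ over $t\in A\cap(W_i\cup\{0\})$. The main claim is

$$\sum_i\big(z^\star_i(A_k)-z_i(A_k)\big)\le2\varepsilon M\qquad(k=1,\dots,K-1). \tag{5}$$

*Thresholds.* Let $U_{ik}=\{t\in A_k:z^\star_{it}>0\}$, and let $\kappa^{\min}_{ik}$ be the least key $\kappa_{it}(q_t)$ over $t\in U_{ik}$, or $\infty$ if $U_{ik}$ is empty. Let $\lambda_{ik}$ be the least element of $\Lambda_{ik}$ that is at least $\kappa^{\min}_{ik}$. Both $U_{ik}$ and $\Lambda_{ik}$ grow with $k$, so $\lambda_{ik}$ is non-increasing in $k$.

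*Bad pairs.* Let $t\in W_i\cup\{0\}$ have class $k+1\ge2$. Call $(i,t)$ *bad* if $z^\star_{it}<d_{it}$ and $\kappa_{it}(q_t)\ge\lambda_{ik}$.

If $z^\star_{it}<d_{it}$, the greedy rule gives

$$\kappa_{it}(q^\star_t)<\kappa_{ia}(q^\star_a)\le\kappa_{ia}(q_a)\qquad\text{for all }a\in U_{ik}.$$

Hence $\kappa_{it}(q^\star_t)<\lambda_{ik}$. The key of period $0$ does not change, so that period belongs to no bad pair. For a bad pair with $t\ge1$, it follows that

$$q_t<p_{it}(\lambda_{ik})\le q^\star_t .$$

The interval $(q_t,q^\star_t]$ avoids $G_{t,k+1}$. By the separator property, the consumers forming a bad pair with $t$ have total power at most $\varepsilon\omega_t$. Thus, if $b_i$ counts the bad pairs of consumer $i$, then $\sum_iP_ib_i\le\varepsilon M$.

*Proof of (5).* Fix $i$ and $k$. Let $Y$ be the set of periods of $W_i\cup\{0\}$ whose key under $q$ is at least $\lambda_{ik}$. There are two cases.

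- Suppose $z_i$ fills every period of $Y$. The keys of $U_{ik}\setminus Y$ lie in $[\kappa^{\min}_{ik},\lambda_{ik})$, which avoids $\Lambda_{ik}$. So period $0$ is not in $U_{ik}\setminus Y$. The periods in this set have prices $q_t\in G_{tk}$, so there are at most $\varepsilon|W_i|$ of them. Hence $z_i(A_k)\ge z^\star_i(A_k)-\varepsilon P_i|W_i|$.
- Otherwise $z_i$ vanishes outside $Y$. Every $t\in Y\setminus A_k$ has $\kappa_{it}(q_t)\ge\lambda_{ik}\ge\lambda_{i,k(t)-1}$. So either $z^\star_i$ fills $t$, or $(i,t)$ is bad. The load outside $A_k$ therefore grows by at most $P_ib_i$. Both responses have total $D_i$, so $z_i(A_k)\ge z^\star_i(A_k)-P_ib_i$.

Summation over $i$ proves (5).

*Profit.* Put $g_t=1-k(t)\varepsilon$. The margin of period $t$ is at most $g_t+\varepsilon$ under $q^\star$ and at least $g_t-\varepsilon$ under $q$. In either response, the non-negative amounts $x^l_{it}+z_{it}$, including period $0$, sum to $D^u_i\le P_i|W_i|$. Summation by parts gives

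$$\begin{aligned}F_p(q^\star)-F_p(q)&\le2\varepsilon M+\sum_{i,t}g_t(z^\star_{it}-z_{it})\\&=2\varepsilon M+\varepsilon\sum_{k=1}^{K-1}\sum_i\big(z^\star_i(A_k)-z_i(A_k)\big)\ \le\ 6\varepsilon M.\end{aligned}$$

Lemma 1 completes the proof. □

### 6.2. Solution of the Pessimistic Variant

**Lemma 5.** *For each consumer $i$, one can construct a term $f_i$ with interval $W_i$, weight $4P_i$ and $(1/\varepsilon)^{O(1/\varepsilon)}$ components, such that for all $q\in\prod_tG_t$,*

$$F_p(q)-4\varepsilon M\le\sum_if_i(q)\le F_p(q).$$

*Proof.* Fix $i$. For $\lambda\in\Lambda_i$ and $\zeta\in\{0,\varepsilon,\dots,1\}$, let $z^{\lambda\zeta}_t$ equal $d_{it}$, $\zeta d_{it}$ or $0$ according as $\kappa_{it}(q_t)$ is above, equal to or below $\lambda$. This depends only on $q_t$. With sums over $W_i\cup\{0\}$, define

$$f_i(q)=\max_{\lambda,\zeta}\Big[\sum_t(q_t-c_t)(x^l_{it}+z^{\lambda\zeta}_t)-\Big|\sum_tz^{\lambda\zeta}_t-D_i\Big|\Big].$$

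Writing $-|v|=\min\{v,-v\}$ turns this into a term. Period $0$ contributes a constant, and every other summand lies in $[-2P_i,2P_i]$.

Both $z^{\lambda\zeta}$ and the greedy response $z_i$ fill an initial part of the same key order. One therefore dominates the other, and the absolute value above equals $\|z^{\lambda\zeta}-z_i\|_1$. Margins are at most $1$ in absolute value. So each bracket is at most the true profit from consumer $i$, and falls short of it by at most $2\|z^{\lambda\zeta}-z_i\|_1$.

Let $\kappa$ be the least key used by $z_i$, or $\infty$ if $z_i=0$. Choose the least $\lambda\in\Lambda_i$ with $\lambda\ge\kappa$. The two vectors agree at keys above $\lambda$ and below $\kappa$. At most $\varepsilon|W_i|$ periods have keys in $[\kappa,\lambda)$, and period $0$ is not among them. At key $\lambda$, a suitable $\zeta$ leaves a difference of at most $\varepsilon d_{it}\le\varepsilon P_i|W_i|$. Thus $\|z^{\lambda\zeta}-z_i\|_1\le2\varepsilon P_i|W_i|$. □

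**Theorem 2.** *For every instance of (1)–(2), a randomized algorithm with expected running time $n^{\mathrm{poly}(1/\varepsilon)}$ returns a feasible tariff $q$ with*

$$\mathbb E\,F_p(q)\ge S_p-\varepsilon RM.$$

*The same holds with $F_o$ and $S_o$ in place of $F_p$ and $S_p$.*

*Proof.* Apply Algorithm 1 to the menus of Section 6.1 and to $\Phi=\sum_if_i$. Here $M_\Phi=4M$, while $\log L$ and $\log N$ are polynomial in $1/\varepsilon$. By Lemmas 4 and 5 and Theorem 1, the expected loss is at most $(7+4+44)\varepsilon M$. Replace $\varepsilon$ by $\varepsilon/55$.

For the optimistic variant, negate the second entry of every key. Keys still decrease strictly in the price, and the greedy response now attains $F_o$. All proofs remain valid. □

Since $F_p(q)\le S_p$, the loss is at most $2\varepsilon RM$ with probability at least $1/2$. As $F_p$ is easy to evaluate, repetition makes the failure probability exponentially small.

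**Corollary 1.** *Fix $\theta,\sigma>0$. Suppose that $P_i|W_i|\le\theta D^l_i$ for every consumer, and that some feasible tariff has $q_t-c_t\ge\sigma R$ in every period. Then, for each fixed $\varepsilon$, a feasible tariff with $\mathbb EF_p(q)\ge(1-\varepsilon)S_p$ can be found in expected polynomial time.*

*Proof.* The assumed tariff shows that $S_p\ge\sigma R\sum_iD^l_i\ge\sigma RM/\theta$. Apply Theorem 2 with accuracy at most $\varepsilon\sigma/\theta$. □

For example, the vehicles in the case study of [1] need 60 kWh from an 11 kW charger within ten hours. They satisfy the first condition with $\theta=2$.

## 7. Consumers with Batteries or Thermal Storage

A *storage consumer* has an interval $W$ of periods and a given initial state. In each $t\in W$, it chooses amounts $x^l_{tj}\le x_{tj}\le x^u_{tj}$, possibly negative, in finitely many operating modes $j$. It maximizes $\sum_{t,j}(u_{tj}-q_t)x_{tj}$ subject to

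$$e_t=\rho_te_{t-1}+\sum_j\alpha_{tj}x_{tj},\qquad e^l_t\le e_t\le e^u_t, \tag{6}$$

where $0\le\rho_t\le1$ and $1/2\le\alpha_{tj}\le2$. This problem is assumed feasible. The load in period $t$ is $\sum_jx_{tj}$, and the rated power is $P=\max_t\sum_j\max\{|x^l_{tj}|,|x^u_{tj}|\}$.

Two modes describe a battery with self-discharge and with charging and discharging efficiencies of at least one half. A first-order thermal model also fits, after the effect of the weather is absorbed into the state bounds. Problem (2) is a special case.

Define $M$ as before. Let $\bar R$ be the maximum of $R$ and all $|u_{tj}-c_t|$. In the lemmas and proofs below, money is scaled so that $\bar R=1$.

### 7.1. Profit as a Difference of Surpluses

Let $V(q)=\sum_iV_i(q)$ be the consumers' total optimal surplus. For $r\ge0$, let $F^r_p(q)$ be the least profit over feasible schedules with total surplus at least $V(q)-r$. Thus $F^r_p\le F^0_p=F_p$. For $0<\eta<1$, put

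$$q^\eta=(1-\eta)q+\eta c,\qquad \Delta(q)=\frac{V(q^\eta)-V(q)}{\eta}.$$

**Lemma 6.** *For every feasible $q$,*

$$F_o(q)\le\Delta(q)\le F^r_p(q^\eta)+r/\eta+\eta M.$$

*In particular, $S_p=S_o$ if $c$ is a feasible tariff.*

*Proof.* Passing from $q$ to $q^\eta$ changes the surplus of any schedule $x$ by exactly $\eta\Pi(q,x)$. Taking $x$ optimal at $q$ proves the first inequality.

If $x$ is within $r$ of optimal at $q^\eta$, then $V(q)\ge V(q^\eta)-r-\eta\Pi(q,x)$. Also $\Pi(q^\eta,x)=(1-\eta)\Pi(q,x)\ge\Pi(q,x)-\eta M$. These two facts prove the second inequality.

If $c$ is feasible, so is $q^\eta$. Set $r=0$ and let $\eta\to0$. □

### 7.2. Decomposition of a Storage Consumer

Where the state has little freedom, the horizon can be split at small cost. Where it has much freedom, most state constraints can be dropped. The next lemma uses both facts.

**Lemma 7.** *Let $1/\delta\ge4$ be an integer. For a storage consumer $i$, one can compute in time $2^{\mathrm{poly}(1/\delta)}n^{O(1)}$ disjoint intervals $C\subseteq W$ and functions $\tilde V_C$ such that*

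$$\Big|V_i(q)-\sum_C\tilde V_C(q)\Big|\le100\,\delta P|W|\qquad\text{whenever }\|q-c\|_\infty\le1.$$

*Each $\tilde V_C$ is the minimum of $2^{\mathrm{poly}(1/\delta)}$ functions of the form $\text{constant}+\sum_{t\in C}\psi_t(q_t)$, where every $\psi_t$ is $P$-Lipschitz and can be evaluated in polynomial time.*

*Proof.* Scale energy so that $P=1$. The inflow $y_t=\sum_j\alpha_{tj}x_{tj}$ ranges over an interval $Y_t\subseteq[-2,2]$. Let $v_t(y)$ be the best surplus in period $t$ at inflow $y$. It is concave, and $|v_t|\le2$. It is also 4-Lipschitz, because a change of inflow requires at most twice that change in the amounts.

Write $W=\{t_0+1,\dots,t_1\}$. For $t_0\le t\le t_1$, let $E_t$ be the interval of states that feasible schedules take at time $t$. It is computed by linear programming. Let $w_t$ be its length and $\bar e_t$ its midpoint. Then $w_{t_0}=0$ and $w_t\le w_{t-1}+4$.

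Since $\rho_t\ge0$, feasible state trajectories are closed under pointwise maximum and minimum. So the upper and the lower endpoints of the $E_t$ each form a feasible trajectory. By convexity, so do the midpoints.

*Step 1: tracking.* Let $e$ be a trajectory starting at time $a$, with states in $E_t$ and inflows $y_t\in Y_t$. Given any $e'_a\in E_a$, let $e'_t$ be the point of $E_t$ nearest to $\rho_te'_{t-1}+y_t$.

The interval $\rho_te'_{t-1}+Y_t$ contains $\rho_te'_{t-1}+y_t$ and meets $E_t$, so it contains $e'_t$. Hence the corresponding inflow $y'_t$ lies in $Y_t$. Moreover, $e'_t$ lies between $\rho_te'_{t-1}+y_t$ and $e_t$, so

$$|y'_t-y_t|+|e'_t-e_t|=\rho_t|e'_{t-1}-e_{t-1}|.$$

Telescoping gives $\sum_t|y'_t-y_t|\le w_a$. Changing the starting state therefore costs at most $4w_a$.

*Step 2: splitting.* Scan the times by non-decreasing $w_t$, beginning with $t_0$. Select $t$ if its distance to every previously selected time exceeds $w_t/\delta$.

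Any two selected times $t,t'$ are more than $\max\{w_t,w_{t'}\}/\delta$ apart. Charging each to the gap before it shows that their widths sum to at most $\delta|W|$. Also, every $t$ is within $w_t/\delta$ of a selected time.

Split $W$ at the selected times. For a resulting piece $\{a+1,\dots,b\}$, put $\ell=b-a$ and $k=\lfloor\delta\ell\rfloor$. Its *core* is $C=\{a+k+1,\dots,b-k\}$. Then

$$w_{a+k}\le w_a+4\delta\ell,\qquad w_t\ge\delta k\quad(t\in C). \tag{7}$$

Let $V_C(q)$ be the best surplus on $C$, starting from $\bar e_{a+k}$ and staying in the intervals $E_t$.

At most $2\delta|W|$ periods lie outside the cores, and the widths at the entries of the cores sum to at most $5\delta|W|$. By Step 1, an optimal schedule on $W$ can be tracked on each core from its midpoint state. Conversely, optimal core schedules can be tracked one after another, with arbitrary feasible continuations between them. Hence

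$$\Big|V_i-\sum_CV_C\Big|\le(4\cdot5+2\cdot2)\,\delta|W|=24\,\delta|W|. \tag{8}$$

*Step 3: short pieces.* Suppose $\ell<\delta^{-3}$. Define

$$\tilde V_C(q)=\min_p\Big[V_C(p)+\sum_{t\in C}|q_t-p_t|\Big],$$

where each $p_t-c_t$ ranges over $[-1,1]\cap\delta\mathbb Z$. Since $V_C$ is 1-Lipschitz in each price, $V_C\le\tilde V_C\le V_C+\delta\ell$.

*Step 4: long pieces.* Suppose $\ell\ge\delta^{-3}$. By (7), $w_t\ge\delta^2\ell/2$ on $C$. Keep the constraint $e_t\in E_t$ only at every $\lceil\delta^3\ell\rceil$-th period of the core. There are at most $\delta^{-3}$ such *checkpoints*. Let $V'_C$ be the relaxed optimum.

Compare a relaxed trajectory with a feasible continuation from its last checkpoint, or from the entry. They separate by at most $4$ per period. The distance from $E_t$ is therefore at most $4\delta^3\ell\le8\delta w_t$. Dividing the deviation from $\bar e$ by $1+16\delta$ restores feasibility. By concavity and $|v_t|\le2$,

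$$V_C\le V'_C\le V_C+64\,\delta\ell.$$

Linear programming duality gives $V'_C=\min_\lambda\Psi_\lambda$, where $r$ runs over the checkpoints and

$$\Psi_\lambda(q)=\max_{y_t\in Y_t}\Big[\sum_{t\in C}v_t(y_t)-\sum_r\lambda_r(e_r-\bar e_r)\Big]+\frac12\sum_r|\lambda_r|w_r.$$

The states are affine in $y$, so the maximization separates by periods. Thus $\Psi_\lambda$ has the required form, with 1-Lipschitz summands.

Substituting the midpoint trajectory gives $\Psi_\lambda\ge-2\ell+\delta^2\ell\|\lambda\|_1/4$. As $V'_C\le2\ell$, a minimizer satisfies $\|\lambda\|_1\le16\delta^{-2}$. Round its entries toward zero to multiples of $\delta^4$. Since $|e_r-\bar e_r|\le4\ell$, this increases $\Psi_\lambda$ by at most $4\delta\ell$.

Let $\tilde V_C$ be the minimum of $\Psi_\lambda$ over all vectors with entries in $\delta^4\mathbb Z\cap[-16\delta^{-2},16\delta^{-2}]$. There are $2^{\mathrm{poly}(1/\delta)}$ of them, and $V_C\le\tilde V_C\le V_C+68\,\delta\ell$. Together with (8), this proves the lemma. □

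### 7.3. Solution of the Problem with Storage

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For any instance with storage consumers, a randomized algorithm with expected running time $n^{\mathrm{poly}(1/\varepsilon)}$ returns a tariff $\tilde q$ with*

$$\mathbb E\,F^r_p(\tilde q)\ge S_o-\varepsilon\bar RM,\qquad r=\gamma\varepsilon^2\bar RM.$$

*If $c$ satisfies (1), then $\tilde q$ is feasible. In any case, it violates each inequality of (1) by at most $\varepsilon R$.*

*Proof.* Put $\eta=\varepsilon$ and $\delta=\varepsilon^2$, and use the menus $G_t=(q^l_t+\delta\mathbb Z)\cap[q^l_t,q^u_t]$.

The function $V$ is $M$-Lipschitz in the maximum norm. Rounding a feasible tariff down to the menus keeps it feasible and changes $\Delta$ by at most $2\delta M/\eta=2\varepsilon M$. By Lemma 6, the best feasible menu tariff has $\Delta\ge S_o-2\varepsilon M$.

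For every core of every consumer, introduce the two terms $\tilde V_C(q^\eta)/\eta$ and $-\tilde V_C(q)/\eta$. The first is a minimum of additive functions, and the second is a maximum. Each has weight $2P/\eta$. By Lemma 7, their sum $\Phi$ satisfies

$$|\Phi-\Delta|\le200\,\varepsilon M,\qquad M_\Phi\le4M/\varepsilon.$$

Algorithm 1 with accuracy $\varepsilon^2$ therefore returns a feasible $q$ with $\mathbb E\Delta(q)\ge S_o-O(\varepsilon)M$.

Output $\tilde q=q^\eta$. Lemma 6 with $r=\varepsilon^2M$ gives $\mathbb EF^r_p(\tilde q)\ge S_o-O(\varepsilon)M$, with an absolute constant. The output is a convex combination of $q$ and $c$, and it lies within $\varepsilon R$ of $q$. Rescaling $\varepsilon$ completes the proof. □

## 8. Limits of Approximability

All instances in this section have the form (1)–(2) with $c=q^l=0$. Hence $S_p=S_o$ by Lemma 6. The first statement complements the polynomial one-consumer cases of [1].

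**Proposition 1.** *Computing $S_p$ is NP-hard even for one consumer.*

*Proof.* Take a PARTITION instance $a_1,\dots,a_T$ with sum $A$. Set $x^l_t=1$, $x^u_t=2$, $D^l=T$, $D^u=2T$, $u_t=a_t$, $q^u_t=3a_t$ and $QT=2A$.

The optimistic profit in period $t$ is $2q_t$ if $q_t\le a_t$, and $q_t$ otherwise. This is at most $(3a_t+q_t)/2$, with equality only for $q_t\in\{a_t,3a_t\}$. The optimistic maximum is attained, by upper semicontinuity.

So $S_o=5A/2$ exactly when prices from these two-element sets can sum to $2A$. This holds exactly when some of the $a_t$ sum to $A/2$. □

**Proposition 2.** *Unless NP = RP:*

*(a) the guarantee of Theorem 2 cannot be achieved in expected time polynomial in $n$ and $1/\varepsilon$, even under the hypotheses of Corollary 1 with $\theta=2$ and $\sigma=1$;*

*(b) for some fixed $\varepsilon>0$, it cannot be achieved in expected polynomial time with $\sum_{i,t}x^u_{it}$ in place of $M$, and hence not with the total demand $\sum_iD^u_i$.*

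*Proof.* The construction is that of [2]. Given a graph with vertex set $\mathcal V$ and edge set $\mathcal E$, take one period per vertex, prices in $[0,2]$, and $Q=2$. Each vertex has a consumer who may buy one unit in that period at utility $2$. Each edge has a consumer who may buy one unit in total at its endpoints, at utility $1$.

Given $q$, take the vertices priced at most $1$, and add one endpoint of each uncovered edge. This gives a vertex cover $X$ with

$$F_p(q)\le F_o(q)\le|\mathcal E|+2|\mathcal V|-|X|.$$

Pricing a minimum cover at $1$ and all other vertices at $2$ attains this bound for $F_o$. Thus a tariff within $\xi$ of $S_p$ yields a cover within $\xi$ of the minimum.

In cubic graphs, $\sum_{i,t}x^u_{it}=4|\mathcal V|$ and every cover has at least $|\mathcal V|/2$ vertices. Vertex cover is APX-hard on these graphs [16], which proves (b).

For (a), append $|\mathcal V|$ periods with prices in $[0,2]$, in each of which every consumer must buy exactly one unit. Set $D^l_i=|\mathcal V|$ and $D^u_i=|\mathcal V|+1$. The new periods are best priced at $2$, and they add a constant to the optimum. Now $P_i|W_i|\le2D^l_i$, and the tariff $q\equiv2$ has margin $R$ everywhere. Since $RM$ is polynomially bounded, an inverse polynomial $\varepsilon$ would give a minimum cover with probability at least $1/2$. □

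## 9. Conclusions and Managerial Implications

The pessimistic tariff problem of [1] has a randomized additive approximation scheme on the scale $RM$, with no restriction on the number of consumers or periods. A corresponding scheme holds for storage consumers on the scale $\bar RM$, with exact feasibility when the wholesale prices are an admissible tariff.

### 9.1. Managerial Implications

A large and diverse customer base does not by itself prevent near-optimal pricing. At a given additive accuracy, a bounded number of candidate prices per period suffices for any number of consumers. When a markup is admissible, the obstacle to a small relative error comes from loads whose mandatory demand is small compared with what they could draw in their windows.

### 9.2. Directions for Future Research

It remains open whether the running time can be reduced to $g(\varepsilon)n^{O(1)}$, and whether Theorem 3 has an exactly feasible counterpart, measured against $S_p$, for arbitrary price bounds. Devices with several coupled states and nonlinear procurement costs are not covered. The candidate prices of Section 6.1 could also be tested as a way of shrinking the MILP.
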